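# Sharp Recovery Time from Forgetting in Cyclic Gradient Descent based on Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on one task can erase what was learned on another. When $K$ jointly realizable tasks recur in a cycle, this forgetting is known to decay at a dimension-free rate if each visit to a task is a projection. We study the case where each visit consists of $n$ steps of plain gradient descent, with a constant step size, on an arbitrary smooth convex loss. We treat each visit as a dissipative system and the run as a cascade of these systems. For every $K\ge3$, the worst-case number of cycles needed to bring forgetting permanently below a small constant is $\Theta(K^2\log^2(2n))$. For every $K\ge4$, the worst-case total forgetting is $\Theta(K\log(2n))$. Long visits are therefore only polylogarithmically costly, but the cost cannot be removed. In particular, three convex tasks, each trained to convergence by gradient descent, can be forgotten catastrophically. All lower bounds use linear models with squared hinge losses.

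## 1 Introduction

A continual learner receives tasks with losses $f_1,\dots,f_K$ and works on one of them at a time. In the simplest procedure, it visits the tasks in cyclic order and takes $n$ gradient steps during each visit. Suppose that one parameter vector fits all the tasks. How many cycles pass before the learner performs well on all of them at once?

For least squares trained to convergence, a visit is an orthogonal projection, and forgetting decays at a rate that depends on neither the dimension nor the conditioning [1, 2]. A similar guarantee holds for classification when a regularizer turns each visit into a projection onto a convex set [3].

On other convex losses, gradient descent follows a curved path and need not end at the nearest solution. Existing analyses of such visits shrink the step size as $n$ grows [4, 5]. One can instead treat the $Kn$ steps of a cycle as separate operators, but the resulting bounds are polynomial in $n$. To our knowledge, it has remained open whether the guarantee for least squares extends to smooth convex losses uniformly in $n$, and what the dependence on $n$ is if it does not.

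We answer both questions. The answer is governed by the single quantity
$$m=KH_n,\qquad H_n=1+\tfrac12+\dots+\tfrac1n .$$
After normalization, our contributions are as follows.

- Forgetting after $k$ cycles is at most $10m/\sqrt k$. For $K\ge3$ it can still be a constant after order $m^2$ cycles. The recovery time is therefore $\Theta(m^2)$.
- Forgetting summed over all cycles is at most $2m$, and this order is attained for $K\ge4$.
- For each integer $r\ge1$, forgetting is at most $(2m)^{O(r)}k^{-1+1/r}$. For $K\ge4$ it can be of order $\min\{1,m^2/k\}$.
- If every visit runs to convergence, no uniform rate exists, even for three tasks in $\mathbb R^3$. In $\ell_2$, forgetting can stay bounded away from zero forever.

## 2 Related work

The nearest results concern cyclic projections. In our notation, Evron et al. [1] bound forgetting in linear regression by $O(K^{3/2}/\sqrt k)$, and Swartworth et al. [2] obtain $O(K^2/k)$. Evron et al. [3] prove $O(K^{3/2}/\sqrt k)$ for weakly regularized classification. They also observe that unregularized training with early stopping gives different solutions.

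Jung, Cho and Yun [4] analyze a fixed budget of gradient steps per classification task, and Li and Lyu [5] analyze local steps in sequential federated learning. Both use step sizes that decrease with the budget. Cai and Diakonikolas [6] treat one gradient or proximal step per visit. Random task orders are studied in [7, 8]. Schliserman et al. [9] obtain catastrophic forgetting with few recurring tasks for nonconvex homogeneous networks. Our examples show that it also occurs for convex losses and linear models.

Several of our tools have earlier sources. Adding dissipation inequalities along a cascade is classical in control [10, 11], and Rahnama, Nguyen and Raff [12] apply it to the layers of a network. Our estimate for one visit is a discrete form of the time-weighted energy estimate for gradient flows [13]; see [14] for related bounds on path length. Comparing the last iterate with earlier iterates follows the idea of [15]. Baillon [16] and Hundal [17] showed that convex dynamics can turn a vector while losing almost none of its length. We quantify that effect in terms of $n$, and our example in $\ell_2$ chains such turns as they do.

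## 3 Preliminaries and Motivation

We work in a real Hilbert space. A function is *1-smooth* if its gradient is 1-Lipschitz. For a given $f$, write $x^+=x-\nabla f(x)$.

**Definition 1.** An *instance* consists of convex 1-smooth functions $f_1,\dots,f_K\ge0$, a point $x^*$ at which they all vanish, and a starting point $x_0$. Put $R=\|x_0-x^*\|$. A *visit* to task $t$ applies $x\mapsto x-\nabla f_t(x)$ exactly $n$ times. A *cycle* visits tasks $1,\dots,K$ in order. Cycle $j\ge0$ starts at $x_j$ and ends at $x_{j+1}$.

For $\beta$-smooth losses and a step size $\eta\le1/\beta$, apply this definition to the functions $\eta f_t$. The upper bounds on forgetting are then multiplied by $1/\eta$. The lower bounds concern $\eta=1/\beta$.

**Definition 2.** The maximum and average *forgetting* after $k$ cycles are
$$F_k=\max_t f_t(x_k),\qquad \bar F_k=\frac1K\sum_t f_t(x_k).$$
The *recovery time* $\tau(K,n,\epsilon)$ is the least integer $k_0\ge1$ such that $F_k\le\epsilon R^2$ for every instance and every $k\ge k_0$.

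As in [1, 3], forgetting is measured by the loss on previously seen tasks. We prove upper bounds for $F_k$ and lower bounds for $\bar F_k$, so every result applies to both.

**Definition 3.** A map $S$ is *dissipative about $x^*$ with index $\delta>0$* if, for all $x$,
$$\|Sx-x^*\|^2\le\|x-x^*\|^2-\delta\|Sx-x\|^2 .$$

A projection onto a closed convex set containing $x^*$ has index 1. A map with a small index can move a point far while making little progress toward $x^*$, which is what allows forgetting to persist. Table 1 lists the quantities we track.

| Symbol | Systems meaning | Meaning in learning |
|---|---|---|
| $\lVert x_j-x^*\rVert^2$ | Stored energy | Squared distance to a joint solution |
| $\Phi_j$ | Guaranteed dissipation | Twice the sum of the current task's loss before each of the $Kn$ steps of cycle $j$ |
| $\ell_j$ | Motion of the state | Path length of cycle $j$ |
| $D(j,i)$ | Incremental energy | $\lVert x_j-x_i\rVert^2$ |

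*Table 1: Notation for the cascade of visits.*

The only result we import is the following standard one.

**Theorem 1** ([18, Theorem 2.1.5]). *If $f$ is convex and 1-smooth, then for all $x,y$,*
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2. \tag{1}$$

**Remark 1.** Adding the left inequality to its copy with $x,y$ exchanged shows that $x\mapsto x^+$ is nonexpansive. The right inequality gives $f(x^+)\le f(x)-\frac12\|\nabla f(x)\|^2$. If $f\ge0$, it follows that $\|\nabla f\|^2\le2f$. The right inequality then shows that $\sqrt{2f}$ is 1-Lipschitz.

## 4 Theoretical Analysis and Main Results

We first bound one visit and then connect the visits. Finally, we construct instances that attain the resulting bounds.

### 4.1 The dissipativity analysis of each visit

**Theorem 2.** *Let $f\ge0$ be convex and 1-smooth, with $f(x^*)=0$. For all $x,y,z$,*
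$$\|x^+-z\|^2-\|x-z\|^2\le2f(y)-2f(x)+2\langle\nabla f(x),z-y^+\rangle. \tag{2}$$
*If $y_{s+1}=y_s^+$ for $0\le s<n$, then*
$$\frac1{H_n}\Big(\sum_{s<n}\|y_{s+1}-y_s\|\Big)^2\le2\sum_{s<n}f(y_s)\le\|y_0-x^*\|^2-\|y_n-x^*\|^2. \tag{3}$$
*In particular, a visit is dissipative with index $1/H_n$.*

*Proof in Appendix A.*

### 4.2 The forgetting analysis of the entire run

Theorem 2 shows that most cycles move little. It does not rule out a late cycle that moves far. For that, we compare two different cycles step by step.

**Theorem 3.** *For every instance, all $i,j\ge0$ and all integers $M\ge0$,*
$$\sum_{j\ge0}\Phi_j\le R^2,\qquad \ell_j^2\le m\Phi_j, \tag{4}$$
$$D(j+1,i)-D(j,i)\le\Phi_i-\Phi_j+2m\sqrt{\Phi_i\Phi_j}, \tag{5}$$
$$D(i+M,i)\le\frac{2mMR^2}{i+1}. \tag{6}$$

*Proof in Appendix B.*

The bound (6) is linear in $M$, whereas the triangle inequality would give $M^2$. This gain lets us transfer information from a good earlier cycle to the last one.

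**Theorem 4.** *For every instance and all integers $k,r\ge1$:*

*(a)* $\ \sum_{j\ge1}F_j\le2mR^2$;

*(b)* $\ F_k\le10\,mR^2/\sqrt k$;

*(c)* $\ F_k\le8m(12m^2)^rR^2\,k^{-1+1/r}$.

*Proof in Appendix C.*

**Remark 2.** The logarithm does not arise for least squares. Take $x^*=0$ and $f(x)=\frac12\langle x,Ax\rangle$ with $0\preceq A\preceq I$. Then $n$ steps on $f$ equal one step on the 1-smooth function $\frac12\langle x,(I-(I-A)^n)x\rangle\ge f(x)$. Theorem 4 therefore holds with $m=K$. A projection onto a closed convex set $C$ is also a single step, on $\frac12\operatorname{dist}(\cdot,C)^2$.

### 4.3 The conic interpretation and the matching lower bounds

With $x^*=0$, Definition 3 is equivalent to
$$\Big\|Sx-\frac{\delta}{1+\delta}x\Big\|\le\frac1{1+\delta}\|x\|,$$
an interior conic condition in the sense of Zames [10]. Under this condition, turning a unit vector through a small angle $\vartheta$ must shorten it by order $\delta\vartheta^2$. We now show that gradient descent attains this limit.

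Call a 1-smooth function a *hinge task* if it has the form $\frac12\sum_l\langle a_l,x\rangle_+^2$, where $s_+=\max\{s,0\}$. This is the squared hinge loss of a linear model with threshold zero. It is convex, it vanishes at $0$, and its gradient step is positively homogeneous. Write $u(\theta)=(\cos\theta,\sin\theta)$.

**Theorem 5.** *(a) For $n\ge1$ and $0<\vartheta\le1/6$, there is a hinge task on $\mathbb R^2$ for which $n$ steps send $u(0)$ to $\rho\,u(\vartheta)$, where $0<\rho\le1$ and $1-\rho\le48\vartheta^2/H_n$.*

*(b) For every integer $L\ge1$, there is a hinge task on $\mathbb R^2$ for which gradient descent from $u(0)$ converges to $\rho\,u(\pi/3)$, where $0\le\rho\le1$ and $1-\rho\le9/L$.*

*Proof in Appendix D.*

Turning one vector around a fixed closed loop sustains forgetting for order $m$ cycles. To reach $m^2$, we delay the large turns. Turns of size about $\sqrt d$, made in many planes at once, translate a nonnegative pulse by $d$ per cycle and lose only $O(d/m)$ of its length. With $d$ of order $1/m$, the pulse survives for order $m^2$ cycles. It then arrives at a coordinate where a turn of constant size causes forgetting.

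**Theorem 6.** *There is a universal constant $c\in(0,1)$ with the following property. For all $n,k\ge1$, each inequality below holds for some instance of $K$ hinge tasks in dimension $O(m)$ with $R>0$:*

*(a)* $\ \bar F_k\ge cR^2\min\{1,m^2/k\}$, *if $K\ge4$;*

*(b)* $\ \sum_{j\ge1}\bar F_j\ge c\,mR^2$, *if $K\ge4$;*

*(c)* $\ \bar F_k\ge cR^2$, *if $K=3$ and $k\le cm^2$.*

*Proof in Appendix E.*

**Corollary 1.** *For $K\ge3$, $n\ge1$ and $0<\epsilon<c$,*
$$c\,K^2H_n^2\le\tau(K,n,\epsilon)\le\big\lceil100\,K^2H_n^2/\epsilon^2\big\rceil .$$
*For $K\ge4$, the lower bound improves to $cK^2H_n^2/\epsilon$.*

*Proof.* The upper bound is Theorem 4(b). If $\tau$ were below either lower bound, Theorem 6(a) or (c) with $k=\tau$ would give an instance with $F_\tau>\epsilon R^2$. ∎

Letting the visits run to convergence removes the guarantee entirely.

**Theorem 7.** *Suppose each visit runs gradient descent to its limit.*

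*(a) For every $k\ge1$, there are three hinge tasks on $\mathbb R^3$ with $R=1$ and $\bar F_j\ge1/12$ for $1\le j\le k$.*

*(b) There are three hinge tasks on $\ell_2$ with $R=1$ and $\bar F_j\ge1/24$ for all $j\ge1$. Every visit converges in norm.*

*Proof in Appendix F.*

## 5 Conclusion

We determined how the length of a visit affects recovery from forgetting under cyclic gradient descent. The worst-case recovery time at a fixed small accuracy is of order $(KH_n)^2$ for $K\ge3$. The worst-case total forgetting is of order $KH_n$ for $K\ge4$.

We have not determined the exact joint dependence on $m$ and the accuracy. For $k\gg m^2$, a gap remains between the lower bound $m^2/k$ and Theorem 4(b, c). The constants have not been optimized.

## Appendix A. Proof of Theorem 2

Write $g=\nabla f(x)$ and $g'=\nabla f(y)$. The left inequality in (1) gives
$$2\langle g,y-x\rangle+\|g\|^2\le2f(y)-2f(x)+2\langle g,g'\rangle .$$
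Add $2\langle g,z-y\rangle$ to both sides. The left side becomes $\|x^+-z\|^2-\|x-z\|^2$, and $z-y+g'=z-y^+$. This proves (2).

Taking $y=z=x^*$ in (2) and summing over the steps proves the right inequality in (3).

For the left inequality, Remark 1 and summation by parts give
$$\sum_{s<n}(s+1)\|y_{s+1}-y_s\|^2\le2\sum_{s<n}(s+1)\big(f(y_s)-f(y_{s+1})\big)\le2\sum_{s<n}f(y_s).$$
The claim follows from Cauchy–Schwarz and $\sum_{s<n}1/(s+1)=H_n$. ∎

## Appendix B. Proof of Theorem 3

Summing the right inequality in (3) over all visits gives $\sum_j\Phi_j\le R^2$. The left inequality in (3), with Cauchy–Schwarz over the $K$ visits of a cycle, gives $\ell_j^2\le m\Phi_j$. This proves (4).

Fix one of the $Kn$ step positions in a cycle. Let $x$ and $y$ be the iterates at that position in cycles $j$ and $i$, respectively. Both steps use the same task. Apply (2) with $z=x_i$. Since $\|x_i-y^+\|\le\ell_i$, summing over the positions gives
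$$D(j+1,i)-D(j,i)\le\Phi_i-\Phi_j+2\ell_j\ell_i .$$
Together with (4), this proves (5).

The right side of (5) is at most $(m+1)\Phi_i+(m-1)\Phi_j$. Since $D(i,i)=0$,
$$D(i+M,i)\le(m+1)M\Phi_i+(m-1)\sum_{j=i}^{i+M-1}\Phi_j .$$
Summing over $i\ge0$ yields $\sum_iD(i+M,i)\le2mMR^2$. Every cycle applies the same nonexpansive map, so $D(i+M,i)$ is nonincreasing in $i$. This proves (6). ∎

## Appendix C. Proof of Theorem 4

Let $z$ be the iterate at which the visit to task $t$ begins in cycle $i$. Then $2f_t(z)\le\Phi_i$, and $z$ is within distance $\ell_i$ of both $x_i$ and $x_{i+1}$. Since $\sqrt{2f_t}$ is 1-Lipschitz,
$$\max\big\{\sqrt{2F_i},\sqrt{2F_{i+1}}\big\}\le\sqrt{\Phi_i}+\ell_i\le2\sqrt{m\Phi_i}. \tag{7}$$

**(a)** By (7), $F_{i+1}\le2m\Phi_i$. Sum over $i$ and use (4).

**(b)** Let $M=\lfloor\sqrt k\rfloor\ge\sqrt k/2$. By (4), some $i\in[k-M,k-1]$ has $\Phi_i\le2R^2/\sqrt k$. Also $i+1\ge k-\sqrt k+1\ge3k/4$, so (6) gives $D(k,i)\le\frac83mR^2/\sqrt k$. Hence
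$$\sqrt{2F_k}\le\|x_k-x_i\|+\sqrt{2F_i}\le\big(\sqrt{8/3}+\sqrt8\big)\big(mR^2/\sqrt k\big)^{1/2}.$$
The square of the constant is less than 20.

**(c)** For $k=1$, use $F_1\le R^2/2$. For $k\ge2$, put $\Lambda=\lfloor(k/2)^{1/r}\rfloor\ge1$. For $0\le s\le r$, define
$$M_s=\Lambda^s,\qquad \mu_s=\min\{\Phi_i:k-M_s\le i<k\}.$$
We have $k/2^{r+1}\le M_r\le k/2$, so $\mu_r\le2^{r+1}R^2/k$.

Fix $s<r$, and let $i$ attain $\mu_{s+1}$. Since $2m\sqrt{\Phi_i\Phi_j}\le2m^2\Phi_i+\Phi_j/2$, inequality (5) implies
$$D(j+1,i)-D(j,i)\le3m^2\mu_{s+1}-\Phi_j/2 .$$
Summing over $k-M_s\le j<k$ gives
$$\tfrac12M_s\mu_s\le D(k-M_s,i)+3m^2M_s\mu_{s+1}.$$
Both $k-M_s$ and $i$ lie in $[k-M_{s+1},k)\subseteq[k/2,k)$. Thus (6) bounds $D(k-M_s,i)$ by $4mM_{s+1}R^2/k$, and
$$\mu_s\le8m\Lambda R^2/k+6m^2\mu_{s+1}.$$
Iterating this recursion,
$$\Phi_{k-1}=\mu_0\le\frac{R^2}{k}\Big(\frac{8m\Lambda(6m^2)^r}{6m^2-1}+2(12m^2)^r\Big)\le4(12m^2)^rR^2k^{-1+1/r}.$$
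Finally, $F_k\le2m\Phi_{k-1}$ by (7). ∎

## Appendix D. Proof of Theorem 5

Fix an integer $L\ge1$ and an angle $0<\alpha\le\pi/3$. Put $\omega=\alpha/L$ and
$$g(x)=\frac12\sum_{l=1}^L2^{-l}\langle a_l,x\rangle_+^2,\qquad a_l=(\sin l\omega,-\cos l\omega).$$
The weights sum to less than 1, so $g$ is a hinge task.

**One step.** Let $x=\rho\,u(\theta)$ with $0<\rho\le1$ and $0\le\theta\le\alpha$. Then $\langle a_l,x\rangle=\rho\sin(l\omega-\theta)$. The point $x^+$ is a convex combination of $x$, with positive weight, and the projections of $x$ onto the rays at angles $l\omega>\theta$. Hence $x^+=\rho^+u(\theta^+)$ with $0<\rho^+\le\rho$ and $\theta\le\theta^+\le\alpha$.

Put $s_l=(l\omega-\theta)_+$. In the orthonormal frame $u(\theta),u(\theta+\pi/2)$, the coordinates of $x^+$ are $\rho(1-A,B)$, where
$$A=\sum_l2^{-l}\sin^2s_l,\qquad B=\sum_l2^{-l}\sin s_l\cos s_l\ge0.4\sum_l2^{-l}s_l .$$
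The last inequality uses $0\le s_l\le\pi/3$.

If $\theta=\alpha$, then $A=B=0$. Otherwise the nonzero $s_l$ are $(q+\lambda)\omega$ for $q=0,\dots,Q$, with some $Q\ge0$ and $\lambda\in(0,1]$. The ratio
$$\frac{\sum_{q\le Q}2^{-q}(q+\lambda)^2}{\sum_{q\le Q}2^{-q}(q+\lambda)}$$
is a weighted mean of the increasing numbers $q+\lambda$, so it increases with $Q$. Its limit is $(6+4\lambda+2\lambda^2)/(2+2\lambda)\le3$. Therefore
$$A\le\sum_l2^{-l}s_l^2\le3\omega\sum_l2^{-l}s_l\le8\omega B .$$

Now $\rho-\rho^+\le A$, and $\theta^+-\theta\ge\sin(\theta^+-\theta)=\rho B/\rho^+\ge B$. Also $s_L=\alpha-\theta$. We conclude that
$$\rho-\rho^+\le8\omega(\theta^+-\theta),\qquad \alpha-\theta^+\le(1-0.4\cdot2^{-L})(\alpha-\theta).$$

**Many steps.** Starting from $u(0)$, the iterate $\rho_nu(\theta_n)$ therefore satisfies
$$1-\rho_n\le\frac{8\alpha\theta_n}{L},\qquad 0\le\alpha-\theta_n\le\alpha\exp(-0.4\,n2^{-L}). \tag{8}$$

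For (b), take $\alpha=\pi/3$, let $n\to\infty$, and use $8(\pi/3)^2<9$.

For (a), take $L=1+\lfloor\log_2n\rfloor$. Then $L\ge H_n$ and $n2^{-L}\ge1/2$, so (8) gives $\alpha/6\le\theta_n\le\alpha$. The angle $\theta_n$ depends continuously on $\alpha$. Hence some $\alpha\in[\vartheta,6\vartheta]\subset(0,\pi/3]$ gives $\theta_n=\vartheta$ exactly. For this $\alpha$, (8) gives $1-\rho_n\le48\vartheta^2/H_n$. ∎

## Appendix E. Proof of Theorem 6

Put $b=10^{-6}$. The construction has two parameters $d,\sigma\in(0,b]$, chosen in E.5. We first assume $K\ge4$. Throughout, $x^*=0$.

### E.1 A nonnegative moving pulse

Let $N=2P+1$ be the least odd integer with $N\ge2kd$. Identify $\mathbb R^N$ with the real trigonometric polynomials of period $N$ and degree at most $P$, through their values at $q=0,\dots,N-1$. Let $T$ be the matrix of the translation $p(\cdot)\mapsto p(\cdot-d)$. It is real orthogonal, and its eigenvalues have arguments in $[-\pi d,\pi d]$.

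Consider the normalized Fejér kernel
$$\psi(s)=\left(\frac{\sin(\pi(P+1)s/N)}{(P+1)\sin(\pi s/N)}\right)^2=\frac1{P+1}\sum_{|l|\le P}\Big(1-\frac{|l|}{P+1}\Big)\cos\frac{2\pi ls}{N}.$$
The second expression gives $\psi\le\psi(0)=1$ and $|\psi'|\le\pi$. It also gives $\sum_q\psi(q+s)=N/(P+1)\le2$ for every $s$. The first expression gives $\psi\ge0$, and $\psi(s)\le s^{-2}$ for $0<|s|\le N/2$.

For $0\le j\le k$, define $\xi^j_q=\psi(q+(k-j)d)$. Then
$$\xi^j\ge0,\qquad \xi^{j+1}=T\xi^j,\qquad 1\le\|\xi^j\|^2\le2 .$$
The lower bound on the norm holds because $\xi^k_0=1$ and $T$ is orthogonal. Moreover,
$$\sum_{j=0}^k\xi^j_0\le1+\int_0^\infty\min\{1,(sd)^{-2}\}\,\mathrm ds\le\frac3d,\qquad \xi_0^j\ge\frac12\ \text{ if }(k-j)d\le\frac17. \tag{9}$$

### E.2 A loop of orthonormal frames

Put $\gamma=1-3d$ and
$$Z=\begin{pmatrix}0&I&0\\0&0&T^\top\\I&0&0\end{pmatrix},\qquad G=I+\gamma(Z+Z^\top).$$
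The matrix $Z$ is orthogonal, and $Z^3=\operatorname{diag}(T^\top,T^\top,T^\top)$. Each eigenvalue of $Z$ therefore has argument within $\pi d/3$ of $0$ or $\pm2\pi/3$. Consequently, every eigenvalue of $G$ is at least $1-\gamma(1+2\pi d/3)\ge0$.

Thus $G$ is a Gram matrix. There are $U,V,W\in\mathbb R^{3N\times N}$, each with orthonormal columns, such that
$$U^\top V=V^\top(WT)=W^\top U=\gamma I .$$
Add one more coordinate, with unit vector $h$. Write $X_q$ for column $q$ of a matrix $X$. Obtain $\tilde U$ from $U$ by replacing $U_0$ with $\cos\sigma\,U_0+\sin\sigma\,h$.

The loop has four *legs*:
$$(\tilde U,V),\qquad(V,WT),\qquad(W,U),\qquad(U,\tilde U).$$
For each leg $(X,Y)$, the matrix $X^\top Y$ is diagonal, with entries $\cos\vartheta_q$. The subspaces $\operatorname{span}(X_q,Y_q)$ of a leg are therefore mutually orthogonal.

We have $\arccos\gamma\le\sqrt{7d}$. Hence, in every leg, $\vartheta_q\le\sqrt{7d}$ for $q\ne0$, and $\vartheta_0\le\sqrt{7d}+\sigma<1/6$. For any of the vectors $\xi=\xi^j$, it follows that
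$$\big\|(\vartheta_q^2\xi_q)_q\big\|\le14d\|\xi\|+2\sigma^2\xi_0\le20d+2\sigma^2\xi_0. \tag{10}$$

### E.3 The tasks

Assign $K'=\lfloor K/4\rfloor\ge K/7$ consecutive tasks to each leg. Any remaining tasks are zero.

Fix a leg $(X,Y)$. For each $q$, divide the arc from $X_q$ to $Y_q$ into $K'$ equal parts. The $l$-th task of the leg is a sum over $q$ of planar tasks from Theorem 5(a). The summand for $q$ acts on the component in $\operatorname{span}(X_q,Y_q)$ and performs the turn along the $l$-th part of the arc. If $\vartheta_q=0$, the summand is zero.

To every task in legs 2 and 3, add
$$\tfrac12\langle h,x\rangle^2=\tfrac12\langle h,x\rangle_+^2+\tfrac12\langle-h,x\rangle_+^2 .$$
The planes of these two legs are orthogonal to $h$.

Every task is an orthogonal direct sum of hinge tasks, so it is a hinge task. Start at $x_0=\tilde U\xi^0$. Then $1\le R^2\le2$.

### E.4 Comparison with a lossless trajectory

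Consider the reference trajectory that performs every turn with no loss of length. In cycle $j$, it passes through
$$\tilde U\xi^j\to V\xi^j\to WT\xi^j=W\xi^{j+1}\to U\xi^{j+1}\to\tilde U\xi^{j+1}.$$
Its amplitudes are nonnegative, so Theorem 5(a) applies in every plane by positive homogeneity. A visit started at a reference point with amplitudes $\xi$ therefore ends within
$$\frac{48}{K'^2H_n}\big\|(\vartheta_q^2\xi_q)_q\big\|$$
of the next reference point. By (10), these errors sum over one leg to at most $\frac{336}m(20d+2\sigma^2\xi_0)$.

Visits are nonexpansive, so the distance between the actual and reference trajectories is at most the sum of the preceding errors. There are $4k$ legs in the first $k$ cycles, and each $\xi^j$ is used in at most four of them. By (9), at the end of every visit in these cycles the distance is at most
$$E=\frac{336}{m}\Big(80kd+\frac{24\sigma^2}{d}\Big). \tag{11}$$

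### E.5 Choice of parameters

**(a)** Take
$$d=b\min\{1,m/k\},\qquad \sigma^2=b^2\min\{1,m^2/k\}.$$
Then $kd\le bm$ and $\sigma^2/d\le bm$. Hence $E\le336\cdot104\,b<0.04$, and the dimension $3N+1$ is $O(m)$.

Let $1\le j\le k$ satisfy $(k-j)d\le1/7$. Let $x$ be the actual iterate just before leg 4 of cycle $j-1$. The tasks of leg 3 have set $\langle h,x\rangle=0$ exactly. By (9) and (11), $\langle U_0,x\rangle\ge0.46$.

Leg 4 acts only in $\operatorname{span}(U_0,h)$, and the component of $x$ in this plane lies exactly on the ray of $U_0$. The leg turns this component through the angle $\sigma$ and multiplies its length by at least $1-48\sigma^2$. Thus $\langle h,x_j\rangle\ge0.4\sigma$.

Each of the $2K'$ tasks in legs 2 and 3 therefore has loss at least $0.08\sigma^2$ at $x_j$. This gives
$$\bar F_j\ge\tfrac27\cdot0.08\,\sigma^2\ge\sigma^2R^2/100. \tag{12}$$
Taking $j=k$ proves (a).

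**(b)** Use the same construction with $k=\lceil m^2\rceil$. Then $\sigma^2\ge b^2/2$ and $d\le1/m$. At least $m/7$ indices $j\in[1,k]$ satisfy $(k-j)d\le1/7$. Summing (12) over them proves (b).

**(c)** For $K=3$, use the legs $(\tilde U,V)$, $(V,WT)$ and $(W,\tilde U)$, with one task each. Add $\frac12\langle h,x\rangle^2$ to the second task only. The bounds (10) and (11) remain valid.

Take $d=b/m$ and $\sigma=b^2$, and suppose $k\le b^2m^2$. Then $kd\le b\sigma m$ and $\sigma^2/d=b\sigma m$. Hence the dimension is $O(m)$ and $E<0.04\sigma$.

Since $\langle h,\tilde U\xi^k\rangle=\sin\sigma$, we obtain $\langle h,x_k\rangle\ge0.9\sigma$. Therefore $\bar F_k\ge f_2(x_k)/3\ge b^4R^2/16$.

All three parts hold with $c=b^4/16$. ∎

## Appendix F. Proof of Theorem 7

**(a)** Choose unit vectors $v_0,v_1,v_2\in\mathbb R^3$ with pairwise angles $\pi/3$, and put $v_3=v_0$. Let $w_t$ be a unit normal to $\operatorname{span}(v_{t-1},v_t)$. Task $t$ is the sum of $\frac12\langle w_t,x\rangle^2$ and the planar task of Theorem 5(b) that turns $v_{t-1}$ to $v_t$, with $L=270k$.

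Start at $v_0$. For $j\le k$, we have $x_j=\rho v_0$ with $\rho\ge1-27k/L=0.9$. Since $\langle w_2,v_0\rangle^2=2/3$, it follows that $f_2(x_j)\ge\rho^2/3\ge1/4$. Dividing by 3 gives the claim.

**(b)** Let $(e_q)_{q\ge0}$ be the standard basis of $\ell_2$, and put
$$v_q=\frac{e_q+e_{q+1}}{\sqrt2},\qquad w_q=\frac{e_q-e_{q+1}+e_{q+2}}{\sqrt3}.$$
The angle between $v_q$ and $v_{q+1}$ is $\pi/3$, and $w_q$ is orthogonal to both.

Let $g_q$ be the sum of $\frac12\langle w_q,x\rangle^2$ and the planar task of Theorem 5(b) that turns $v_q$ to $v_{q+1}$, with $L=2^{q+8}$. It depends only on coordinates $q,q+1,q+2$. Define
$$f_t=\sum_{q\equiv t-1\ (\mathrm{mod}\ 3)}g_q,\qquad t=1,2,3 .$$
The summands of each $f_t$ use disjoint coordinates, so $f_t$ is finite, convex and 1-smooth.

Start at $v_0$. Visit number $q\ge0$ stays in $\operatorname{span}(v_q,v_{q+1})$ and converges in norm to a multiple of $v_{q+1}$. Thus $x_j=\rho v_{3j}$ with $\rho\ge1-\sum_q9\cdot2^{-q-8}>0.9$.

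For $j\ge1$, both $\langle w_{3j-2},x_j\rangle$ and $\langle w_{3j+1},x_j\rangle$ equal $\rho/\sqrt6$. Hence $f_2(x_j)\ge\rho^2/6\ge1/8$, and $\bar F_j\ge1/24$. ∎
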